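# Minimax Wavelet Estimation of a Survival Function from Associated Observations, and the Limits of Linear Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\{X_n,\ n\ge1\}$ be a stationary associated sequence in $[0,1]$ with a bounded density and $\mathrm{Cov}(X_1,X_d)\le Ad^{-a}$. Its survival function is assumed to lie in a known ball of $B^s_{p,q}$, and risk is measured by the $r$-th moment of the $L_{p'}$-loss, where $r\ge1$ and $p'\ge\max(2,p)$. For $s\ge1+1/p$ and a sufficiently large ball, we find the minimax exponent for every $a>0$. It has four regimes. One wavelet threshold estimator, which does not use $a$, $r$ or $p'$, attains the minimax rate up to a constant outside certain boundary cases, and up to $n^\varepsilon$ in those cases. If also $r\le p'$, we find the best exponent for linear estimators. It is strictly worse in two regions of the parameters.

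**Key words:** Associated sequence. Besov space. Minimax rate. Survival function. Wavelets

## INTRODUCTION

Let $\{X_n,\ n\ge1\}$ be a stationary sequence with survival function $\bar F(x)=P[X_1>x]$. For independent observations and $\bar F$ in a ball of $B^s_{p,q}$, Doosti [1] introduced a linear wavelet estimator $\bar F_n$. The main theorem of that paper gives
$$(E\|\bar F_n-\bar F\|_{p'}^r)^{1/r}\le Cn^{-s'/(1+2s')},\qquad s'=s-1/p+1/p',$$
for $r\ge2$ and $p'\ge\max(r,p)$. An extension to positively dependent data is suggested there without proof.

Under independence the right rate is $n^{-1/2}$. Dvoretzky, Kiefer and Wolfowitz [2] obtained it for the empirical estimator, and Giné and Nickl [3, 4] for integrated wavelet estimators. Bagai and Prakasa Rao [5] studied consistency of the empirical survival function under association. For uniform marginals and covariances $O(d^{-a})$, Yu [6], Shao and Yu [7] and Louhichi [8] proved weak convergence of the empirical process under successively weaker conditions, the last being $a>4$. Demichev [9] relaxed this under a stronger form of positive dependence, and in [10] gave an optimal bound for covariances of indicators. Oliveira and Suquet [11] treated convergence in $L_2$. These works on association do not give minimax rates when the covariances decay slowly.

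In this paper we consider all decay exponents and all moments. Put $b=2\max(a,1)$. For $s\ge1+1/p$, $p'\ge\max(2,p)$ and a sufficiently large Besov ball, we show that the minimax exponent is
$$\gamma=\min\left\{\frac12,\ \ \frac ar,\ \ \frac{as}{b(s-1)+3},\ \ \frac{as'}{b(s-1-1/p)+4}\right\}.\tag{1.1}$$
The terms come from ordinary sampling error, from rare long-lasting excursions, from dependence spread over the whole support, and from dependence concentrated near one point.

The upper bound holds for every $s>1/p$, provided a fraction with nonpositive denominator is omitted from (1.1). Independent data satisfy the assumptions for every $a$, so their exponent is $1/2$, which exceeds $s'/(1+2s')$. We also show that linear estimators, including kernel estimators and that of [1], can fail to be minimax. The analogous failure in density estimation is due to Donoho *et al.* [12].

Section 2 defines the estimator and proves a tail inequality for its coefficients. Section 3 contains the three theorems, and Section 4 lists what remains open.

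## PRELIMINARY

Random variables are *associated* if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. Independent variables are associated, and so are nondecreasing functions of associated variables [13].

Let $\phi,\psi$ be continuous, compactly supported orthonormal scaling and wavelet functions. Each is supported in an interval of integer length $N\ge3$, and $\psi$ is orthogonal to polynomials of degree less than an integer $N_0>s$. Put $\bar\phi(x)=\int_{-\infty}^x\phi$ and $\bar\psi(x)=\int_{-\infty}^x\psi$. As in [1], Fubini's theorem gives
$$\bar F(x)=\sum_k\alpha_k\phi(x-k)+\sum_{j\ge0}\sum_k\theta_{jk}\psi(2^jx-k),$$
$$\alpha_k=E\bar\phi(X_1-k),\qquad\theta_{jk}=E\bar\psi(2^jX_1-k).$$
We use the standard bound [14]
$$\Big\|\sum_kc_k\psi(2^j\cdot-k)\Big\|_{p'}\le C2^{-j/p'}\|c\|_{p'}.\tag{2.1}$$

Fix $a>0$, $A\ge1$, $L\ge2$, $M>0$, $1\le p,q\le\infty$ and $\sigma=s-1/p>0$. Let $\mathcal P$ be the class of strictly stationary associated sequences in $[0,1]$ whose marginal density is at most $L$ and which satisfy
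$$\mathrm{Cov}(X_1,X_d)\le Ad^{-a}\quad(d\ge1),\qquad\big\|(2^{j\sigma}\|\theta_{j\cdot}\|_p)_{j\ge0}\big\|_{\ell^q}\le M.$$
The last condition is the wavelet description of a ball of $B^s_{p,q}$. For $r\ge1$ and $\max(2,p)\le p'\le\infty$, the risk is
$$\mathcal R_n(\hat F)=\sup_{\mathcal P}\big(E\|\hat F-\bar F\|_{p'}^r\big)^{1/r}.$$
Positive constants $c,C$ depend only on the fixed parameters and the wavelet.

Let $\hat\alpha_k,\hat\theta_{jk}$ be the sample means corresponding to $\alpha_k,\theta_{jk}$. The estimator of [1] with resolution level $J$ is
$$\bar F_{n,J}(x)=\sum_k\hat\alpha_k\phi(x-k)+\sum_{j<J}\sum_k\hat\theta_{jk}\psi(2^jx-k).$$
Write $\mathrm{sh}_t(x)=\mathrm{sign}(x)(|x|-t)_+$ and $R_j=M2^{-j\sigma}$. We threshold each level just enough to make it compatible with the Besov bound:
$$\tau_j=\min\{t\ge0:\ \|\mathrm{sh}_t(\hat\theta_{j\cdot})\|_p\le2R_j\},$$
$$\tilde F_n(x)=\sum_k\hat\alpha_k\phi(x-k)+\sum_{j:\,2^j\le n}\sum_k\mathrm{sh}_{\tau_j}(\hat\theta_{jk})\psi(2^jx-k).\tag{2.2}$$
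Soft thresholding is classical [14]. The threshold here uses no estimate of the noise level.

**Covariance bounds.** Suppose $Y_1,Y_2,\dots$ are bounded and associated, and $U,V$ are functions of finitely many of them with coordinatewise Lipschitz constants $u_i,v_l$. Newman's inequality [15] states that
$$|\mathrm{Cov}(U,V)|\le\sum_{i,l}u_iv_l\,\mathrm{Cov}(Y_i,Y_l).\tag{2.3}$$
It holds because $\sum u_iY_i\pm U$ and $\sum v_lY_l\pm V$ are nondecreasing.

For $0<h\le N$, call $(g_k)_{k\in\mathbb Z}$ an *$h$-system* if each $g_k$ is $1/h$-Lipschitz and vanishes outside $I_k=[x_0+kh,\,x_0+(k+1)h]$, for some $x_0$. Then $\sum_k|g_k|\le1/2$.

For an interval $I$, let $\chi_I(x)$ be the length of $I\cap(-\infty,x]$, and put $\Gamma_d(I)=\mathrm{Cov}(\chi_I(X_1),\chi_I(X_d))$. The function $g_k$ is a $1/h$-Lipschitz function of $\chi_{I_k}$. On $[0,1]$, the identity function is a constant plus finitely many of the $\chi_{I_k}$, and all cross covariances are nonnegative. Hence
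$$\sum_k\Gamma_d(I_k)\le Ad^{-a}.\tag{2.4}$$

We will also pass to wider intervals. For $w\ge4h$, consider the intervals $H=[lw/4,\,lw/4+w]$, $l\in\mathbb Z$, and the tents $G_H(x)=\mathrm{dist}(x,H^c)/w$. These form four $w$-systems. Assign each $I_k$ to one $H$ whose middle half contains it, and write $k\to H$. Then
$$\sum_{k\to H}|g_k|\le2G_H,\qquad EG_H(X_1)\le Lw/4,\qquad\sum_H\Gamma_d(H)\le4Ad^{-a}.\tag{2.5}$$

In the four lemmas below, $a\notin\{1,2\}$ and
$$\eta=b-4\quad(a<2),\qquad\eta=(a-2)/2\quad(a>2).$$
The first lemma is a counting analogue of the covariance bound in [10].

**Lemma 1:** Let $a>1$. For an $h$-system put $c_k(d)=|\mathrm{Cov}(g_k(X_1),g_k(X_d))|$ and $v_k=\sum_{d\ge1}c_k(d)$. Then, for all $y>0$,
$$\#\{k:v_k>y\}\le Ch^\eta y^{-a}.$$

**Proof:** By (2.3) and (2.4), for every $a>0$,
$$\sum_kc_k(d)\le Ad^{-a}h^{-2}.\tag{2.6}$$
We claim that
$$\#\{k:c_k(d)>y\}\le Cd^{-a}y^{-2}.\tag{2.7}$$
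For $y<16L^2h^2$ this follows from (2.6). Otherwise take $w=\sqrt y/L\ge4h$. By (2.5) and (2.3),
$$\sum_{k\to H}c_k(d)\le4E[G_H(X_1)G_H(X_d)]+4(EG_H(X_1))^2\le\frac{4L^2\Gamma_d(H)}y+\frac y2.$$
So at most $8L^2\Gamma_d(H)/y^2$ indices $k\to H$ have $c_k(d)>y$. Summing over $H$ proves (2.7).

Suppose $a<2$ and fix $t\in(a,2)$. Use (2.6) for the terms $c_k(d)\le h^2$ and (2.7) for the others. This gives $\sum_kc_k(d)^t\le Cd^{-a}h^{2t-4}$. Put $d_0=y/h^2$. By Minkowski's inequality,
$$\sum_k\Big(\sum_{d\le d_0}c_k(d)\Big)^t\le Cd_0^{t-a}h^{2t-4},\qquad\sum_k\sum_{d>d_0}c_k(d)\le Cd_0^{1-a}h^{-2}.$$
Markov's inequality at height $y/2$ bounds each of the two resulting counts by $Ch^{2a-4}y^{-a}$.

Suppose $a>2$. From (2.7) and $c_k(d)\le Lh$ we get $\max_kc_k(d)\le C(d^{-a/2}h)^{1/2}$. Using (2.7) again,
$$\sum_kc_k(d)^a\le Cd^{-a}(d^{-a/2}h)^{(a-2)/2}.$$
The $a$-th roots are summable in $d$, so $\sum_kv_k^a\le Ch^{(a-2)/2}$. ∎

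For a fixed sequence in $\mathcal P$, write $S_T(g)=\sum_{i\le T}(g(X_i)-Eg(X_i))$ and
$$Q(T,h,\lambda)=\sup\sum_kE\big(|S_{T'}(g_k)|-\lambda\big)_+ ,$$
where the supremum is over $T'\le T$ and all $h$-systems. Since $\sum_k|S_{T'}(g_k)|\le T$, we have $Q\le T$, and $Q=0$ for $\lambda\ge T$.

The next two lemmas combine Newman's comparison of characteristic functions [15], truncation as in Fuk and Nagaev [16], and induction on block length as in [7].

**Lemma 2:** Let $a>1$ and $c_0=1/(8a+8)$. For integers $1\le m\le T$,
$$Q(T,h,\lambda)\le C\Big\{\frac TmQ(m,h,c_0\lambda)+\lambda^{1-2a}T^ah^\eta+\lambda^{-1}h^{-2}T^2m^{-a}\Big\}.$$

**Proof:** Cut $\{1,\dots,T'\}$ into consecutive blocks of length $m$, the last possibly shorter. We may treat odd and even blocks separately, at height $\lambda/2$. Fix $k$. Let $Y_1,Y_2,\dots$ be the centered sums of $g_k$ over the blocks of one parity, and let $Y_1^*,Y_2^*,\dots$ be independent with the same marginal laws.

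Choose a smooth even $\Phi$ with $\Phi(0)=0$, such that $\Phi''\ge0$ is supported in $\{1/4\le|x|\le1/2\}$ and $\int_0^\infty\Phi''=1$. Then
$$(|x|-\tfrac12)_+\le\Phi(x)\le(|x|-\tfrac14)_+ .$$
Fourier inversion of $\Phi''$ gives $\Phi(x)=\int(1-\cos\omega x)\,\omega^{-2}\varrho(\omega)\,d\omega$ with $\varrho$ integrable.

Remove one block at a time and apply (2.3) to real and imaginary parts, regarded as functions of the $\chi_{I_k}(X_i)$. This gives
$$\big|Ee^{\mathrm i\omega\sum Y_i}-Ee^{\mathrm i\omega\sum Y_i^*}\big|\le4\omega^2h^{-2}\Sigma_k,\qquad\Sigma_k=\sum_{i,l\le T,\ l-i>m}\Gamma_{l-i+1}(I_k).$$
Comparing the expectations of $\lambda\Phi(\cdot/\lambda)$, we obtain
$$E\Big(\Big|\sum Y_i\Big|-\frac\lambda2\Big)_+\le E\Big(\Big|\sum Y_i^*\Big|-\frac\lambda4\Big)_++\frac{C\Sigma_k}{\lambda h^2}.$$
By (2.4), $\sum_k\Sigma_k\le AT^2m^{-a}$. This accounts for the third term of the lemma.

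Clip each $Y_i^*$ to $[-c_0\lambda,c_0\lambda]$, and let $W$ be the centered sum of the clipped variables. Then
$$E\Big(\Big|\sum Y_i^*\Big|-\frac\lambda4\Big)_+\le2\sum_iE(|Y_i|-c_0\lambda)_++E\Big(|W|-\frac\lambda4\Big)_+ .$$
After summing over $k$, the first part gives the first term of the lemma.

The summands of $W$ are independent and bounded by $B=\lambda/(4a+4)$, and $\mathrm{Var}\,W\le V=2Tv_k$. Bennett's inequality [17] gives $P[|W|>x]\le2(eV/(Bx))^{x/B}$. Put $x_k=V/\lambda^2$. If $x_k$ is below a small constant, integrate this bound over $x\ge\lambda/4$. Otherwise use $E|W|\le\sqrt V$. In both cases
$$E(|W|-\lambda/4)_+\le C\lambda\min(x_k^{1/2},x_k^{a+1}).$$
By Lemma 1, $\#\{k:x_k>y\}\le Ch^\eta(T/\lambda^2)^ay^{-a}$. Since $1/2<a<a+1$, summing over dyadic ranges of $x_k$ gives the second term. ∎

**Lemma 3:** For all $T\ge1$, $0<h\le N$ and $\lambda>0$,
$$Q(T,h,\lambda)\le C\lambda^{1-b}T^{b-a}(h\vee\lambda/T)^\eta.$$

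**Proof:** We may assume $\lambda<T$. If $\lambda>8LhT$, take $w=\lambda/(2LT)$. By (2.5),
$$\sum_{k\to H}|S_{T'}(g_k)|\le2|S_{T'}(G_H)|+\lambda/2.$$
For nonnegative numbers, $\sum(x_k-\lambda)_+\le(\sum x_k-\lambda)_+$. Therefore
$$Q(T,h,\lambda)\le8Q(T,w,\lambda/4).$$
At the cost of a constant factor, it thus suffices to treat $\lambda\le8LhT$. In that range $h\vee\lambda/T\asymp h$.

If $a<1$, then (2.6) gives
$$\sum_k\mathrm{Var}\,S_{T'}(g_k)\le Ch^{-2}T^{2-a},\tag{2.8}$$
and the claim follows from $(|x|-\lambda)_+\le x^2/\lambda$.

Let $a>1$, and let $C_T$ be the best constant in the lemma for a given $T$. The bound $Q\le T$ gives $C_T\le CT^a$. For $T\ge K\ge2$, apply Lemma 2 with $m=\lceil T/K\rceil$. When $\lambda\le8LhT$, its three terms are at most $\lambda^{1-2a}T^ah^\eta$ times, respectively,
$$CK^{1-a+\eta_+}C_m,\qquad C,\qquad CK^a.$$
For the last of these we used $\lambda^{2a-2}\le C(hT)^{2a-2}$ and $h^{2a-4}\le Ch^\eta$. Hence
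$$C_T\le CK^{1-a+\eta_+}C_m+CK^a,$$
with $C$ independent of $K$. Since $\eta_+<a-1$, we can fix $K$ so that the coefficient of $C_m$ is at most $1/2$. Induction shows that $C_T$ is bounded. ∎

Put $z_{jk}=\hat\theta_{jk}-\theta_{jk}$ and $\nu_j=(n^{-a}2^{j(4-b)})^{1/b}$. The $z_{jk}$ are uniformly bounded, and at most $C2^j$ of them are nonzero at level $j$.

**Lemma 4:** For all $y>0$,
$$\sum_kP[|z_{jk}|>y]\le Cn^{-a}y^{-b}(2^{-j}\vee y)^\eta.\tag{2.9}$$
If $a<2$ and $a\ne p'/2$, then
$$P[\|z_{j\cdot}\|_{p'}>y]\le C(\nu_j/y)^b\,2^{j(b/p'-1)_+}.\tag{2.10}$$
If $a<1$, then $E\|z_{j\cdot}\|_2^2\le C\nu_j^2$. The errors $\hat\alpha_k-\alpha_k$ satisfy the same bounds with $j=0$.

**Proof:** Split the functions $\bar\psi(2^j\cdot-k)$ according to $k$ modulo $N$. Each class is a fixed multiple of an $N2^{-j}$-system. Lemma 3 and Markov's inequality give (2.9).

Only boundedly many $\bar\phi(\cdot-k)$ are nonconstant on $[0,1]$. Each agrees there with a Lipschitz function vanishing outside $[-1,2]$, so the same argument applies to them.

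For $a<1$, (2.8) gives the second moment bound, and hence (2.10). Let $1<a<2$. The right side of (2.9) is at most $C(\nu_j/y)^b$, which settles $p'=\infty$. If $b<p'<\infty$, the event in (2.10) implies $\sum_k\min(|z_{jk}|,y)^{p'}\ge y^{p'}$. This sum has mean at most $C\nu_j^by^{p'-b}$. If $p'<b$, then
$$E\sum_k|z_{jk}|^{p'}1\{|z_{jk}|>t\}\le C\nu_j^bt^{p'-b}.\tag{2.11}$$
Take $t=cy2^{-j/p'}$, so that the remaining coordinates contribute at most $y^{p'}/2$. Markov's inequality finishes both cases. ∎

## MAIN RESULTS

**Theorem 1:** Let $s>1/p$, $r\ge1$ and $p'\ge\max(2,p)$. Suppose that $a\notin\{1,2,p'/2\}$ and that exactly one term of (1.1) attains the minimum. Then the estimator (2.2) satisfies
$$\mathcal R_n(\tilde F_n)\le Cn^{-\gamma}.$$
Without these two suppositions, $\mathcal R_n(\tilde F_n)\le C_\varepsilon n^{-\gamma+\varepsilon}$ for every $\varepsilon>0$.

**Proof:** Assume first that $a\notin\{1,2,p'/2\}$. Put $\Delta_{jk}=\mathrm{sh}_{\tau_j}(\hat\theta_{jk})-\theta_{jk}$ and $\zeta_j=\|\Delta_{j\cdot}\|_{p'}/R_j$. Since $\bar F$ is Lipschitz, $|\theta_{jk}|\le C2^{-j}$. By (2.1),
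$$\|\tilde F_n-\bar F\|_{p'}\le C\max_k|\hat\alpha_k-\alpha_k|+C\sum_{j\ge0}2^{-js'}\zeta_j+C/n.\tag{3.1}$$

*Step 1: deterministic bounds.* We drop the index $j$. The definition of $\tau$ gives
$$\|\Delta\|_p\le3R,\qquad|\Delta_k|\le|z_k|+\min(|\theta_k|,\tau).\tag{3.2}$$
In particular $\zeta\le3$. Since $|\mathrm{sh}_y(\theta_k+z_k)|\le|\theta_k|+(|z_k|-y)_+$,
$$\|(|z|-y)_+\|_p\le R\quad\Longrightarrow\quad\tau\le y.\tag{3.3}$$

These facts imply
$$\|\Delta\|_{p'}\le2\|z\|_{p'}.\tag{3.4}$$
For $p'=\infty$, take $y=\|z\|_\infty$ in (3.3). For $p=p'<\infty$, either $\|z\|_p\le R$ and $\tau=0$, or $\|\theta\|_p\le R<\|z\|_p$. For $p<p'<\infty$ and $z\ne0$, choose $y$ with $y^{p'-p}R^p=\|z\|_{p'}^{p'}$. Then (3.3) applies, and $\sum_k\min(|\theta_k|,y)^{p'}\le y^{p'-p}R^p$. The case $z=0$ is immediate.

*Step 2: tails for $a<2$.* Put $D=b(\sigma-1)+4>0$ and $D_1=D+(b/p'-1)_+$. Then $(\nu_j/R_j)^b\asymp n^{-a}2^{jD}$. By (3.4) and (2.10),
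$$P[\zeta_j>x]\le Cn^{-a}2^{jD_1}x^{-b}.\tag{3.5}$$

When $p<p'<b$ there is a second bound. Consider the event
$$\sum_k|z_k|^{p'}1\{|z_k|>y\}\le y^{p'-p}R^p.$$
On it, (3.3) gives $\tau\le y$. So $|\Delta_k|\le2y$ where $|z_k|\le y$, and $|\Delta_k|\le2|z_k|$ elsewhere. Together with (3.2), this yields
$$\|\Delta\|_{p'}^{p'}\le(2y)^{p'-p}(3R)^p+2^{p'}y^{p'-p}R^p,$$
and hence $\zeta\le5(y/R)^{1-p/p'}$. By (2.11), the event fails with probability at most $C(\nu_j/R)^b(y/R)^{p-b}$. Thus
$$P[\zeta_j>x]\le Cn^{-a}2^{jD}x^{-b'},\qquad b'=\frac{p'(b-p)}{p'-p}>b.\tag{3.6}$$

*Step 3: summation for $a<2$.* Use $\zeta_j\le3\sum_{i\ge0}2^{-i}1\{\zeta_j>3\cdot2^{-i-1}\}$ in (3.1), and apply Minkowski's inequality. By Lemma 4, the first term of (3.1) obeys the bound for level $j=0$. With $\ell=\log_2n$ we obtain
$$\mathcal R_n(\tilde F_n)\le\frac Cn+C\sum_{j,i\ge0}2^{-\ell\Lambda(j/\ell,\,i/\ell)},\tag{3.7}$$
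where
$$\Lambda(u,v)=s'u+v+\frac1r\max\{0,\ a-D_1u-bv,\ a-Du-b'v\}.$$
The last entry of the maximum is present only if $p<p'<b$.

The function $\Lambda$ is convex and piecewise affine on the positive quadrant, and it grows at least linearly. Put $u_0=a/(b(s-1)+3)$. The vertices of the affine pieces are as follows.

| Vertex | Value of $\Lambda$ | Present when |
|---|---|---|
| $(0,0)$ | $a/r$ | always |
| $(0,a/b)$ | $a/b$ | always |
| $(a/D,0)$ | $as'/D$ | except if $p=p'<b$ |
| $(u_0,(1/p-1/p')u_0)$ | $su_0$ | $p'<b$ |

If $a>1$, these values are terms of (1.1). If $a<1$, the value $a/b=a/2$ exceeds $as'/D$, and the others are terms of (1.1). So $\min\Lambda\ge\gamma$, and the sum in (3.7) is at most $C\ell^2n^{-\min\Lambda}$.

Suppose exactly one term of (1.1) is minimal. If $\min\Lambda>\gamma$, the logarithm is absorbed. Otherwise $\Lambda$ has a unique minimizer $(u_*,v_*)$. Being convex and piecewise affine, it then satisfies
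$$\Lambda(u,v)\ge\gamma+c|u-u_*|+c|v-v_*|.$$
The sum in (3.7) is therefore at most $Cn^{-\gamma}$.

*Step 4: the case $a>2$.* Here the last two terms of (1.1), if present, exceed $1/2$. The error is supported in a fixed bounded interval, so it suffices to treat $p'=\infty$. For $x\le3$, (3.4) and (2.9) give
$$P[\zeta_j>x]\le Cn^{-a}2^{jD_2}x^{-b},\qquad D_2=b\sigma-\eta\min(\sigma,1)\in(0,b\sigma).$$
Repeat Step 3 with $\Lambda(u,v)=\sigma u+v+r^{-1}(a-D_2u-bv)_+$. The vertex values are $a/r$, $1/2$ and $a\sigma/D_2>1/2$, so the same conclusions hold.

Finally, decreasing $a$ enlarges $\mathcal P$ and does not change $\tilde F_n$, while $\gamma$ is continuous in $a$. This gives the bound $C_\varepsilon n^{-\gamma+\varepsilon}$ for the excluded values of $a$. ∎

**Theorem 2:** Let $s\ge1+1/p$, $r\ge1$ and $p'\ge\max(2,p)$. There is a constant $M_0$, depending on $a,s,p,q$ and the wavelet, such that for $M\ge M_0$ and all large $n$,
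$$\inf_{\hat F}\mathcal R_n(\hat F)\ge cn^{-\gamma},$$
where the infimum is over all estimators.

**Proof:** *The sequences.* Fix a smooth density $f_0\le3/2$ on $\mathbb R$, supported in $[0,1]$, with $f_0\ge1$ on $[1/4,3/4]$. Let $\bar F_0$ be its survival function. Fix a smooth nonzero $\beta\ge0$, supported in $[0,1]$, with
$$|\beta'|\le\tfrac14,\qquad\Big(\int\beta\Big)^2\sup_{x>0}x^ae^{-x/2}\le1.$$
Given $0<\kappa\le1$, $h>0$ and an integer $1\le m\le1/(2h)$, put
$$\beta_l(x)=\kappa h\,\beta\big((x-\tfrac14)/h-l\big),\qquad0\le l<m.$$

Let $1\le T\le n$. For each $l$, take an independent stationary chain $(Z_{il})_{i\ge1}$ on $\{-1,1\}$ with mean $\vartheta_l$. At each step the chain is redrawn from its marginal law with probability $1/T$, and otherwise keeps its value. Given the chains, let the $X_i$ be independent with survival functions $\bar F_0+\sum_lZ_{il}\beta_l$.

This sequence is stationary, and its density is at most 2. The transitions of each chain are stochastically increasing, so the chain is a nondecreasing function of independent variables. By the quantile transform, $X_i$ is a nondecreasing function of the $Z_{il}$ and an independent uniform variable. Hence the sequence is associated.

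For $d\ge2$,
$$\mathrm{Cov}(X_1,X_d)=\sum_l\Big(\int\beta_l\Big)^2(1-\vartheta_l^2)(1-1/T)^{d-1},$$
and $(1-1/T)^{d-1}\le e^{-d/(2T)}$. So the covariance condition holds if
$$\kappa^2h^4T^a\sum_l(1-\vartheta_l^2)\le1.\tag{3.8}$$

The marginal survival function is $\bar F_0+g$, where $g=\sum\vartheta_l\beta_l$. By the vanishing moments of $\psi$, the coefficients of $g$ satisfy
$$2^{-j/p}\|\theta_{j\cdot}(g)\|_p\le C\min(\|g\|_p,\ 2^{-jN_0}\|g^{(N_0)}\|_p).$$
Splitting the levels at $2^j=1/h$ shows that, for a suitable $M_0$, the Besov condition holds if
$$\kappa h^{1-s}(mh)^{1/p}\max_l|\vartheta_l|\le1.\tag{3.9}$$

*The term $a/r$.* Take $m=1$, $h=1/2$, $\kappa=2^{-s}$, $T=n$ and $\vartheta_0=\pm(1-n^{-a})$. Conditions (3.8) and (3.9) hold. Under either sign, the chain equals 1 at all times up to $n$ with probability at least $n^{-a}/(2e)$. On this event the sample has the same conditional law under both signs. The two survival functions are a constant distance apart, so $\mathcal R_n(\hat F)^r\ge cn^{-a}$.

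*The other terms.* Take $\vartheta_l=\pm\vartheta$ with $\vartheta=\frac14\sqrt{T/n}$. Changing one sign changes only the law of the values drawn by one chain. Their expected number is at most $2n/T$. Revealing the redrawing times and values shows that the Kullback–Leibler divergence between the two sample laws is at most
$$\frac{2n}T\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le\frac38.$$
By Assouad's lemma [18], every estimator of the signs makes at least $cm$ errors on average, for some choice of signs. Sign vectors differing in $k$ places give survival functions at distance at least $c\kappa\vartheta h(mh)^{1/p'}k/m$. Rounding $\hat F$ to the nearest hypothesis therefore gives
$$\mathcal R_n(\hat F)\ge c\kappa h(mh)^{1/p'}\sqrt{T/n}.$$

Each choice below satisfies (3.8), (3.9), $\kappa\le1$ and $1\le T\le n$. Here $D=b(\sigma-1)+4$, and we use $\sigma\ge1$.

| Case | $h$ | $m$ | $\kappa$ | $T$ | Lower bound |
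|---|---|---|---|---|---|
| any $a$ | $1/2$ | $1$ | $2^{-s}$ | $1$ | $cn^{-1/2}$ |
| $a>1$ | $n^{-a/(b(s-1)+3)}$ | $\lfloor1/(2h)\rfloor$ | $1$ | $h^{-3/a}$ | $ch^s$ |
| $a>1$ | $n^{-a/D}$ | $1$ | $1$ | $h^{-4/a}$ | $ch^{s'}$ |
| $a\le1$ | $n^{-a/D}$ | $1$ | $h^{\sigma-1}$ | $n$ | $ch^{s'}$ |

For $a\le1$, the third term of (1.1) is at least the fourth, since $s/(2s+1)\ge s'/(2s'+1)\ge s'/(2\sigma+2)$. This completes the proof. ∎

**Corollary 1:** Under the assumptions of Theorem 2, put
$$a_*=\max\Big\{\frac32,\ \frac2{1+1/p'},\ \frac r2\Big\}.$$
If $a>a_*$, then $\mathcal R_n(\tilde F_n)\le Cn^{-1/2}$. If $a<a_*$, no estimator attains this rate.

**Proof:** The last three terms of (1.1) all exceed $1/2$ exactly when $a>a_*$, and one of them is below $1/2$ when $a<a_*$. Apply Theorems 1 and 2, decreasing $a$ slightly in the first case if it equals $2$ or $p'/2$. ∎

Next we consider *linear* estimators, of the form $\hat F(x)=n^{-1}\sum_iK_n(x,X_i)$ with $K_n$ nonrandom, bounded and measurable. They include the empirical survival function, kernel estimators with nonrandom bandwidth, and $\bar F_{n,J}$. Put
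$$\gamma_L=\min\left\{\frac12,\ \ \frac ar,\ \ \frac{as'}{b(s'-1)+3},\ \ \frac{as'}{\max(b,r)(s-1-1/p)+4}\right\}.\tag{3.10}$$

**Theorem 3:** Under the assumptions of Theorem 2, suppose also that $r\le p'$. Every linear estimator has $\mathcal R_n(\hat F)\ge cn^{-\gamma_L}$. Conversely, for every $\varepsilon>0$,
$$\inf_J\mathcal R_n(\bar F_{n,J})\le C_\varepsilon n^{-\gamma_L+\varepsilon}.$$

**Proof:** *Lower bound.* Theorem 2 covers the first two terms of (3.10), and the fourth when $r\le b$. For $a\le1$ the third term is at least the fourth. It remains to treat the third term for $a>1$ and the fourth for $r>b$.

Let $\delta=\mathcal R_n(\hat F)$. Use the bumps $\beta_l$ above with $\kappa=1$, and let $E_l$ be the interior of the interval of length $h$ carrying $\beta_l$. Put $\mathcal K\beta_l(x)=-\int K_n(x,y)\beta_l'(y)\,dy$.

Independent samples from $\bar F_0$ and from $\bar F_0+h^{\sigma-1}\beta_l$ belong to $\mathcal P$. Subtracting the two biases gives
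$$h^{\sigma-1}\|\mathcal K\beta_l-\beta_l\|_{p'}\le2\delta.$$
Since $h^{\sigma-1}\|\beta_l\|_{p'}=\|\beta\|_{p'}h^{s'}$, either $\delta\ge ch^{s'}$ or
$$\|1_{E_l}\mathcal K\beta_l\|_{p'}\ge\tfrac12\|\beta_l\|_{p'}\quad\text{for all }l.\tag{3.11}$$
Assume (3.11). For a sequence in $\mathcal P$ driven by the chains, put $\bar Z_l=n^{-1}\sum_{i\le n}Z_{il}$. Conditioning on the chains and applying Jensen's inequality gives
$$\Big(E\Big\|\sum_l(\bar Z_l-\vartheta_l)\mathcal K\beta_l\Big\|_{p'}^r\Big)^{1/r}\le2\delta.\tag{3.12}$$

For the third term take $h=n^{-a/(b(s'-1)+3)}$, $m=\lfloor1/(2h)\rfloor$, $T=h^{-3/a}$ and $\vartheta_l=0$. Conditions (3.8) and (3.9) hold, and $\sqrt{T/n}=h^{s'-1}\le1$.

Given its redrawing times, $n\bar Z_l$ is a sum of independent signs weighted by the lengths of the runs between redrawings. The expected number of runs is at most $2n/T$. The Khintchine, Cauchy–Schwarz and Jensen inequalities give $E|\bar Z_l|\ge c\sqrt{T/n}$.

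For independent symmetric signs $\epsilon_l$ and any functions $u_l$,
$$\sum_l1_{E_l}u_l=E\Big[\Big(\sum_l\epsilon_l1_{E_l}\Big)\Big(\sum_l\epsilon_lu_l\Big)\Big].$$
Thus $\|\sum1_{E_l}u_l\|_{p'}\le E\|\sum\epsilon_lu_l\|_{p'}$. The $\bar Z_l$ are independent and symmetric, so (3.12) and (3.11) give
$$2\delta\ge\Big\|\sum_lE|\bar Z_l|\,1_{E_l}\mathcal K\beta_l\Big\|_{p'}\ge ch\sqrt{T/n}=ch^{s'}.$$

For the fourth term take $h=n^{-a/(r(\sigma-1)+4)}$, $m=1$ and $T=n$. Put $\rho=n^{-a}h^{-4}=h^{r(\sigma-1)}\le1$ and $\vartheta_0=-1+\rho/2$. Use the conditional survival functions $\bar F_0+(Z_{i0}-\vartheta_0)\beta_0$. The marginal is now $\bar F_0$, the density is still at most 2, and (3.8) holds. So the sequence is in $\mathcal P$ and (3.12) remains valid.

The chain equals 1 up to time $n$ with probability at least $\rho/(4e)$. Hence
$$\delta^r\ge c\rho\,h^{r(1+1/p')}=ch^{rs'}.$$

*Upper bound.* By decreasing $a$ slightly, we may assume $a\notin\{1,2,p'/2\}$, and $b\ne r$ if $a>1$. Choose $2^{Js'}\asymp n^{\gamma_L}$. The bias is at most $C2^{-Js'}$.

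Let $e_j=2^{-j/p'}(E\|z_{j\cdot}\|_{p'}^r)^{1/r}$. Integrating the tails in Lemma 4, or using its second moment bound when $a<1$ and $r\le2$, gives
$$e_j\le C\begin{cases}n^{-a/b}\,2^{j(3/b-1)},&a<2,\ r\le p'<b,\\ n^{-a/b}\,2^{j(4/b-1-1/p')},&a<2,\ r\le b\le p',\\ (1+j)\,n^{-a/r}\big(1+2^{j(4/r-1-1/p')}\big),&a<2,\ b<r\le p',\\ n^{-1/2}+n^{-a/r},&a>2.\end{cases}$$
In the third line we used $\|z_{j\cdot}\|_{p'}\le\|z_{j\cdot}\|_r$ and
$$E\|z_{j\cdot}\|_r^r\le Cn^{-a}\int_0^Cy^{r-1-b}(2^{-j}\vee y)^{b-4}\,dy.$$

By (3.10), each power in the applicable line is at most $Cn^{-\gamma_L}$ at $j=0$ and at $j=J$, and hence at every level between. The coefficients $\hat\alpha_k$ obey the bound for $j=0$. Summing over the $O(\log n)$ levels proves the claim. ∎

**Remark 1:** Comparing (1.1) with (3.10) under the assumptions of Theorem 3 shows that $\gamma_L<\gamma$ in each of the regions
$$r\le p',\quad p<p'<2a<3,\qquad\text{and}\qquad b<r<\frac4{1+1/p'},\quad r\le p',\quad s>1+\frac1p.$$
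In these regions every linear estimator loses a power of $n$. For example, $a=5/4$, $s=2$, $p=1$ and $p'=r=2$ give $\gamma=5/11$ and $\gamma_L=15/34$. The second region includes uniform loss on Hölder balls: $a=1/2$, $s=3/2$, $p=p'=\infty$ and $r=3$ give $\gamma=3/20$ and $\gamma_L=3/22$.

**Remark 2:** The estimator (2.2) adapts to $a$ but uses the smoothness. No estimator can adapt to both. Take $p=p'=\infty$, $r=1$, $1<a<2$, $s>1$ and $M$ large, so that $\gamma>a/4$.

In the construction of Theorem 2, let $m=\kappa=1$, $T=n$, $h=n^{-a/4}$ and $\vartheta_0=0$. The marginal is $\bar F_0$. With probability at least $1/(2e)$ the chain stays at 1, and the sample is then an independent sample from $\bar F_0+\beta_0$. This function lies in a fixed Besov ball of smoothness 1. An estimator with risk $O(n^{-1/2})$ for independent samples over that ball therefore has risk at least $cn^{-a/4}$ on $\mathcal P$.

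## CONCLUSION AND SUGGESTIONS

For associated observations with a bounded density on $[0,1]$, the minimax exponent over sufficiently large Besov balls is (1.1) when $s\ge1+1/p$ and $p'\ge\max(2,p)$. A single threshold estimator attains it without knowledge of the dependence, the loss or the moment. When also $r\le p'$, the estimator of [1] with a suitable resolution level has the best exponent among linear estimators, but that exponent can be smaller than the minimax one.

Several questions remain. In the boundary cases of Theorem 1 the upper and lower bounds differ by $n^\varepsilon$, and the exact logarithmic factors are not determined. For $1/p<s<1+1/p$ the density bound carries additional information, and we do not claim that Theorem 1 is optimal there. Losses with $p'<\max(2,p)$ and censored observations are not treated.
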